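# Stable Polynomial-Time Inversion of the Sorting Encoder with a Gaussian Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sorting encoder represents $n$ unordered points of $\mathbb R^d$ by their sorted projections on $D$ directions. For $n=2$, inverting it amounts to real phase retrieval. We give a stable inversion algorithm for every $n$. Fix $\varepsilon>0$ and draw a Gaussian key with $D\ge C_\varepsilon n^{12}d$ columns. With high probability, every configuration can then be decoded from every perturbation of its code, given a bound $\eta$ on the root mean square error per column. The algorithm is randomized and runs in polynomial time in real arithmetic. It needs no separation or linear independence of the points. It locates them to within $O(n^{1/2+\varepsilon}\eta)$ in Hausdorff distance, which for $d\ge2$ is optimal up to the factor $n^\varepsilon$. It recovers the orbit, with multiplicities, to within $O(n^{3/2+\varepsilon}\eta)$.

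## I. Introduction

Three questions organize the theory of real phase retrieval. Given $A\in\mathbb R^{d\times D}$ with columns $a_1,\dots,a_D$, one asks whether $\alpha_A(x)=(|\langle x,a_k\rangle|)_{k=1}^D$ determines $\pm x$, whether it does so stably, and whether $\pm x$ can be computed efficiently. A generic frame with $D\ge 2d-1$ gives uniqueness [1]. Reconstruction is NP-hard in the worst case [2]. However, for a Gaussian frame with $O(d)$ vectors, one convex program recovers every signal stably [3].

The same questions arise when $S_n$ permutes the rows $x_1,\dots,x_n$ of a matrix $X\in\mathbb R^{n\times d}$. The natural metric on orbits is
$$\mathbf d([X],[X'])=\min_{P\in S_n}\|X-PX'\|,$$
where $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The *sorting encoder* with *key* $A$, introduced in [4], is
$$\beta_A(X)=\downarrow(XA),$$
where $\downarrow$ sorts each column. The key is *universal* if $\beta_A$ separates orbits.

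Much is known about the first two questions. Almost every key with $O(d\log n\log\log n)$ columns is universal [5]. Random keys with about $n^2d$ columns have distortion $O(n^2)$, and no key has distortion of order less than $\sqrt n$ [6].

Less is known about the third. Balan and Tsoukanis [7] showed that, for $n=2$, every phase retrieval algorithm yields an inversion algorithm for $\beta_A$. They left the case $n>2$ open. Under the name *correspondence retrieval*, Andoni, Hsu, Shi and Sun [8] recover a fixed configuration from noiseless Gaussian projections by lattice reduction. They also treat random noise by a moment method, which requires linearly independent points. For the related problem of mixtures of linear regressions, the algorithms of [9] and [10] take subexponential and quasi-polynomial time in $n$, respectively.

If the key may be designed, nearly parallel columns can be used to match entries across columns. A Gaussian key of polynomial size in high dimension has no such columns. To our knowledge, no inversion algorithm for these keys was known that is polynomial in $n$ and stable on all configurations.

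**Definition 1.** A matrix $Y\in\mathbb R^{n\times D}$ is an *$\eta$-approximate code* of $X$ if
$$\|Y-\beta_A(X)\|\le\eta\sqrt D .$$

The factor $\sqrt D$ is the order of the upper Lipschitz constant $\sigma_1(A)$ of a Gaussian key. The error may depend arbitrarily on $A$ and $X$.

**Definition 2.** We write $\mathbf d_H(X,X')$ for the Hausdorff distance between the sets of rows of $X$ and $X'$. A set $\mathcal C\subset\mathbb R^d$ is an *$r$-cover* of $X$ if there is a surjection $\pi:[n]\to\mathcal C$ with $\|x_i-\pi(i)\|\le r$ for all $i$.

In this paper we answer the third question for Gaussian keys of polynomial size and all $n$.

## II. Main Results

Running times are measured in real arithmetic. Elementary functions and Gaussian samples have unit cost, and symmetric eigendecompositions have polynomial cost.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there are a constant $C_\varepsilon$ and a randomized algorithm with the following property. Let $n\ge2$, $0<\delta<1/2$ and*
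$$D\ge C_\varepsilon\, n^{12}\,(d+\log(1/\delta)),$$
*and let $A\in\mathbb R^{d\times D}$ have independent $N(0,1)$ entries. With probability at least $1-\delta$ over $A$, the following holds simultaneously for all $X\in\mathbb R^{n\times d}$, all $\eta>0$ and all $\eta$-approximate codes $Y$ of $X$.*

*On input $(A,Y,\eta,\delta)$, with probability at least $1-\delta$ over its own randomness, the algorithm returns $\hat X\in\mathbb R^{n\times d}$ such that*
$$\mathbf d_H(\hat X,X)\le C_\varepsilon n^{1/2+\varepsilon}\eta,\qquad \mathbf d([\hat X],[X])\le C_\varepsilon n^{3/2+\varepsilon}\eta .$$
*Its running time is $n^{O(1/\varepsilon^2)}$ times a fixed polynomial in $D$ and $\log(2+\|Y\|/\eta)$.*

**Remark 4.** The algorithm repeatedly halves the radius of a cover and then determines the multiplicities. Several ingredients come from earlier work.

- Refining a cover by moment estimates is the strategy of [10].
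- Our second-order moment matrix is a form of the exponential spectral initialization in phase retrieval [11].
- Compressing moment tensors one factor at a time, and estimating them with auxiliary samples, is due to Liu and Li [12] and was developed in [13].
- Part 4 of the proof adapts the Gaussian reweighting of [14], using sequential sampling as in [15].
- The projection in part 6 is inspired by [16].

What we add is a way to run these methods in polynomial time at all scales, without separation, down to a nearly optimal level of adversarial noise.

*Proof of Theorem 3.* We prove the second bound with an additional factor $\sqrt{\log n}$, which is absorbed by replacing $\varepsilon$ with $\varepsilon/2$. The letter $C$ denotes absolute constants. Let $K$ be a sufficiently large constant depending only on $\varepsilon$, and choose $C_\varepsilon$ after $K$. Set
$$\theta=\sqrt{\varepsilon/8000},\qquad J=\lceil 9\theta^{-4}\log(4\sqrt n)\rceil,\qquad M=4^J,$$
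$$\tau=\frac1{Kn^2},\qquad R=\frac{4n^2}{\tau},\qquad r_*=Kn^{1/2+\varepsilon}\eta .$$
We write $\mathbb E_D$ for the average over $k\in[D]$, and $a$ for a standard Gaussian vector in $\mathbb R^d$.

**1) Weights and moments.** For $\omega\ge0$ let $\phi_\omega(t)=\cos(\omega t)e^{-t^2/2}$. Then $|\phi_\omega'|\le1+\omega$ and $\int|\phi'_\omega|\le3(1+\omega)$. A Gaussian integral gives $\mathbb E\,\phi_\omega(\langle y,a\rangle)=F_\omega(\|y\|)$, where
$$F_\omega(\rho)=\frac1{\sqrt{1+\rho^2}}\exp\Big(-\frac{\omega^2\rho^2}{2(1+\rho^2)}\Big).$$
For a center $c\in\mathbb R^d$ and a width $s>0$, define
$$S_k(\omega,c,s)=\sum_{i=1}^n\phi_\omega\Big(\frac{Y_{ik}-\langle c,a_k\rangle}{s}\Big).$$
For the exact code this sum equals $S_k^0=\sum_i\phi_\omega(\langle x_i-c,a_k\rangle/s)$, since sorting only reorders its terms. By Cauchy–Schwarz,
$$\big(\mathbb E_D|S_k-S_k^0|^2\big)^{1/2}\le(1+\omega)\sqrt n\,\eta/s. \tag{1}$$

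Put $m=\min(n,d)$ and $n_j=\min(n,m^j)$. A *chain* consists of matrices $Q\in\mathbb R^{m\times d}$ and $U_j\in\mathbb R^{n_j\times n_{j-1}m}$, $1\le j\le J$, all with orthonormal rows, where $U_1=I_m$. Define
$$P_0=1,\qquad P_j=U_j(P_{j-1}\otimes I_m),\qquad \psi_j(\zeta)=(P_{j-1}\otimes I_m)\zeta^{\otimes j}.$$
Each $P_j$ has orthonormal rows. These large matrices are never formed. The vector $\psi_j(\zeta)$ has at most $n^2$ entries and is computed from the recursion $\psi_{j+1}(\zeta)=(U_j\psi_j(\zeta))\otimes\zeta$.

Let $b=(b^1,\dots,b^M)$ consist of independent standard Gaussian vectors in $\mathbb R^m$, and put $\zeta^\mu=b^\mu+\mathrm iQa$. Define
$$H_1=\frac{I_d-aa^T}{\sqrt2},\qquad H_j=\frac{1}{M\sqrt{(2j)!}}\,\mathrm{Re}\sum_{\mu=1}^M\psi_j(\zeta^\mu)\psi_j(\zeta^\mu)^T\quad(2\le j\le J).$$
Write $\Psi_1(u)=u$, and $\Psi_j(u)=\psi_j(Qu)$ for $j\ge2$. We claim that, for unit vectors $u,v,v'$ of the appropriate dimensions and $\rho\ge0$,
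$$\mathbb E\big[\phi_0(\rho\langle u,a\rangle)H_j\big]=w_j(\rho)\,\Psi_j(u)\Psi_j(u)^T,\qquad \mathbb E\,(v^TH_jv')^2\le2, \tag{2}$$
where
$$w_j(\rho)=\frac{(2j-1)!!}{\sqrt{(2j)!}}\cdot\frac{\rho^{2j}}{(1+\rho^2)^{j+1/2}}\ \ge0 .$$

To see this, extend $\langle\cdot,\cdot\rangle$ bilinearly. For real vectors $t,y$,
$$\mathbb E\,e^{\langle t,\zeta^\mu\rangle-\mathrm i\langle y,a\rangle}=e^{\langle t,Qy\rangle-\|y\|^2/2}.$$
Hence $\mathbb E[p(\zeta^\mu)e^{-\mathrm i\langle y,a\rangle}]=p(Qy)e^{-\|y\|^2/2}$ for every polynomial $p$. Take $p$ homogeneous of degree $2j$, set $y=\xi\rho u$, and average over $\xi\sim N(0,1)$. This proves the first identity for $j\ge2$. The same computation with $Q=I_d$ proves it for $j=1$.

The second assertion is a direct computation for $j=1$. For $j\ge2$, the polynomial $p(\zeta)=\langle v,\psi_j(\zeta)\rangle\langle v',\psi_j(\zeta)\rangle$ equals $\langle T,\zeta^{\otimes2j}\rangle$ for a real symmetric tensor $T$ with $\|T\|\le1$. The expectation of $\exp(\langle t,\zeta^\mu\rangle+\langle t',\overline{\zeta^{\mu'}}\rangle)$ is $e^{\langle t,t'\rangle}$ if $\mu\ne\mu'$, and $e^{2\langle t,t'\rangle}$ otherwise. Comparing coefficients shows that $\mathbb E\,p(\zeta^\mu)\overline{p(\zeta^{\mu'})}$ is $(2j)!\|T\|^2$ in the first case and $4^j(2j)!\|T\|^2$ in the second. Thus $\mathbb E(v^TH_jv')^2\le1+4^j/M\le2$.

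**2) Uniform estimates.** The algorithm draws independent copies $b_1,\dots,b_D$ of $b$ once. Let $\tilde H_1=H_1$, and let $\tilde H_j=H_j\mathbf 1\{\|H_j\|\le R\}$ for $j\ge2$. Writing $x_i-c=s\rho_iu_i$ with $\rho_i\ge0$ and $\|u_i\|=1$, set
$$\hat N_j=\mathbb E_D\big[S_k(0,c,s)\tilde H_j(a_k,b_k)\big],\qquad N_j=\sum_{i=1}^nw_j(\rho_i)\Psi_j(u_i)\Psi_j(u_i)^T .$$
We show that there is an event $\mathcal E$, depending only on $A,b_1,\dots,b_D$ and of probability at least $1-\delta^2/3$, on which
$$D/2\le\sigma_d^2(A)\le\sigma_1^2(A)\le2D, \tag{3}$$
$$\big|\mathbb E_D\,\phi_\omega(\langle y,a_k\rangle)-F_\omega(\|y\|)\big|\le\frac{3(1+\omega)}{Kn^6}, \tag{4}$$
$$\|\hat N_j-N_j\|_{op}\le C\big(n\tau+\sqrt n\,\eta/s\big). \tag{5}$$
These hold for all $y,\omega,c,s,j$, all chains, and all $X,Y,\eta$ as in the theorem.

Estimate (3) is standard [17]. For the others we use two known facts.

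*(F1)* Consider a family of sets with $p$ real parameters. Suppose that membership of each point is a fixed Boolean combination of at most four polynomial inequalities of degree at most $q$ in the parameters. Then its VC dimension is $O(p\log 2q)$ [18].

*(F2)* Suppose the subgraphs of a measurable class of functions have VC dimension at most $V$, and that its members satisfy $|f|\le B$ and $\mathbb Ef^2\le2$, where $B\ge3$. Put $\Lambda=V\log B+t$. Then, with probability at least $1-e^{-t}$,
$$\sup_f|\mathbb E_Df-\mathbb Ef|\le C\big(\sqrt{\Lambda/D}+B\Lambda/D\big).$$
This is Talagrand's inequality combined with the entropy bound for VC classes [19].

We take $t=C\log(J/\delta)$. By (F2), the empirical and Gaussian measures of every halfspace $\mathcal H\subset\mathbb R^d$ differ by at most $1/(Kn^6)$. Then (4) follows from
$$\phi_\omega(\langle y,a\rangle)=\int\phi_\omega'(\xi)\,\mathbf 1\{\langle y,a\rangle\ge\xi\}\,d\xi. \tag{6}$$

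For (5), take a unit vector $v$ and let $h=v^TH_jv$. Put $h'=v^T\tilde H_jv$ if $j\ge2$, and $h'=h\mathbf 1\{|h|\le R\}$ if $j=1$. For $j\ge2$, (2) gives $\mathbb E\|H_j\|^2\le2n^4$. So in both cases the Cauchy–Schwarz and Markov inequalities give
$$\mathbb E|h-h'|\le2n^2/R=\tau/2.$$

The functions $h'\mathbf 1_{\mathcal H}$ and $h'^2/R$ are bounded by $R$ and have second moment at most $2$. Their parameters are the chain, $v$ and $\mathcal H$. Thus (F1) applies to their subgraphs with $p\le C(nd+Jn^3)$ and $q\le8J$. Since $R^2=16K^2n^8$ and $J=O_\varepsilon(\log n)$, the assumption on $D$ makes the deviation in (F2) at most $1/R$. Consequently,
$$\big|\mathbb E_D[h'\mathbf 1_{\mathcal H}]-\mathbb E[h\mathbf 1_{\mathcal H}]\big|\le\tau,\qquad \mathbb E_D\,h'^2\le3 .$$
Apply (6) to each row, then use (1) and (2). We obtain
$$\big|\mathbb E_D[S_kh']-v^TN_jv\big|\le3n\tau+\sqrt{3n}\,\eta/s .$$
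This proves (5) for $j\ge2$.

For $j=1$ it suffices, at the cost of a factor $2$, to take $v$ in a fixed $1/4$-net of the sphere with at most $9^d$ points. The variable $|h-h'|$ has subexponential norm at most $C$. Bernstein's inequality gives $\mathbb E_D|h-h'|\le\tau$ on the whole net, except with probability $2\cdot9^de^{-D\tau^2/C}$. Since $|S_k|\le n$, replacing $h'$ by $h$ costs at most $n\tau$. This proves (5). From now on we work on $\mathcal E$.

**3) Building a chain.** Fix $r\ge r_*$ and $c\in\mathbb R^d$, and take $s=\theta r/\sqrt J$. Let the rows of $Q$ be eigenvectors for the $m$ largest eigenvalues of $\hat N_1$. For $j=2,\dots,J$ in turn, let the rows of $U_j$ be eigenvectors for the $n_j$ largest eigenvalues of $\hat N_j$. This is well defined, because $\hat N_j$ involves only $Q,U_1,\dots,U_{j-1}$.

Estimate (5) is uniform over chains, so it applies to this one. For $K$ large,
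$$\|\hat N_j-N_j\|_{op}\le\frac{C\sqrt J}{\theta Kn^\varepsilon}\le e_0:=\frac{\theta}{48J^2}.$$

Call a row $x_i$ *active* if $\theta r\le\|x_i-c\|\le r$. For such a row, $\sqrt J\le\rho_i\le\sqrt J/\theta$. Since $(2j-1)!!^2/(2j)!=4^{-j}\binom{2j}{j}\ge1/(2j)$, we have
$$w_j(\rho_i)\ge\frac1{\sqrt{2J}}\cdot\frac1e\cdot\frac{\theta}{\sqrt{2J}}\ge\frac\theta{6J}.$$

Let $\Pi^\perp$ project onto the eigenvectors discarded at stage $j$, if there are any. As $N_j$ has rank at most $n$, their eigenvalues are at most $e_0$. Hence $\Pi^\perp N_j\Pi^\perp\preceq2e_0I$. All summands of $N_j$ are positive semidefinite, so every active row satisfies
$$\|\Pi^\perp\Psi_j(u_i)\|^2\le\frac{2e_0}{w_j(\rho_i)}\le\frac1{4J}.$$
Put $\lambda_j=\|P_j(Qu_i)^{\otimes j}\|^2$. Then $\lambda_1\ge1-1/(4J)$, and
$$\lambda_j\ge\lambda_{j-1}\lambda_1-\frac1{4J}\ge\lambda_{j-1}-\frac1{2J}.$$
With $\bar u=Qu_i/\|Qu_i\|$, it follows that
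$$\|Qu_i\|^2\ge1-\theta^2,\qquad\|P_J\bar u^{\otimes J}\|\ge\tfrac12. \tag{7}$$

**4) Sampling directions from the chain.** Start with $\Sigma_J=I/n_J$. For $j=J,\dots,1$, do the following.

- Form $W_j=U_j^T\Sigma_jU_j$ on $\mathbb R^{n_{j-1}}\otimes\mathbb R^m$, and let $\Gamma_j$ be its partial trace over the first factor.
- Record a unit eigenvector $v_j$ for the largest eigenvalue of $\Gamma_j$.
- Draw $g_j\in\mathbb R^m$ with density $g^T\Gamma_jg$ relative to the standard Gaussian law.
- Set $\Sigma_{j-1}=(I\otimes g_j^T)W_j(I\otimes g_j)/(g_j^T\Gamma_jg_j)$.

All these matrices are positive semidefinite with trace one. To draw $g_j$, choose an eigenvector of $\Gamma_j$ with probability equal to its eigenvalue. Then replace that component of a standard Gaussian vector by a $\chi_3$ variable with a random sign.

We claim that, for each active row, with probability at least $1/(16n)$ some $j$ satisfies
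$$\langle u_i,Q^Tv_j\rangle^2\ge1-3\theta^2. \tag{8}$$

First, let $\Gamma\succeq0$ have trace one, let $t=\bar u^T\Gamma\bar u$, and let $g$ be standard Gaussian. Then
$$\mathbb E\Big[|\langle\bar u,g\rangle|\sqrt{g^T\Gamma g}\Big]\le1-(1-t)^2/9. \tag{9}$$
Indeed, put $\gamma=\langle\bar u,g\rangle$ and $\xi=(t\gamma^2+1-t)^{1/2}$. By Jensen's inequality conditional on $\gamma$, the left side is at most $\mathbb E|\gamma|\xi$. Since $\mathbb E\gamma^2=\mathbb E\xi^2=1$, Cauchy–Schwarz gives
$$(1-t)\,\mathbb E|\gamma^2-1|=\mathbb E|\gamma^2-\xi^2|\le2\,(2-2\mathbb E|\gamma|\xi)^{1/2}.$$
Now $(\mathbb E|\gamma^2-1|)^2=8/(\pi e)$ and $\pi e<9$, which proves (9).

The recursion for $\Sigma_j$ telescopes. So the joint density of $g_1,\dots,g_J$, relative to independent standard Gaussians, is
$$q=\prod_{j=1}^Jg_j^T\Gamma_jg_j=\frac1{n_J}\|P_J(g_1\otimes\dots\otimes g_J)\|^2 .$$
Let $f=\prod_j\langle\bar u,g_j\rangle$. In the rest of this part, expectations refer to independent standard Gaussians. By the triangle inequality and (7),
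$$\mathbb E\,|f|\sqrt q\ \ge\ \frac{\|\mathbb E[f\,P_J(g_1\otimes\dots\otimes g_J)]\|}{\sqrt n}=\frac{\|P_J\bar u^{\otimes J}\|}{\sqrt n}\ge\frac1{2\sqrt n}.$$

Let $\mathcal B$ be the event that $\bar u^T\Gamma_j\bar u\le1-\theta^2$ for all $j$. The matrix $\Gamma_j$ depends only on $g_{j+1},\dots,g_J$. Integrating $g_1,g_2,\dots$ in this order and using (9), we get
$$\mathbb E\,\mathbf 1_{\mathcal B}|f|\sqrt q\le(1-\theta^4/9)^J\le\frac1{4\sqrt n}.$$
Subtract the last two estimates. Since $\mathbb Ef^2=1$, Cauchy–Schwarz yields $\mathbb E\,\mathbf 1_{\mathcal B^c}\,q\ge1/(16n)$.

On $\mathcal B^c$, some $\Gamma_j$ has $\bar u^T\Gamma_j\bar u>1-\theta^2$. Its eigenvalues other than the largest then sum to less than $\theta^2$, so $\langle\bar u,v_j\rangle^2\ge1-2\theta^2$. Together with (7), this proves (8).

**5) Halving the radius.** Since $\|\beta_A(X)\|=\|XA\|$, estimate (3) shows that $\{0\}$ is an $r_0$-cover, where $r_0=2(\|Y\|/\sqrt D+\eta)$. Put $L=\lceil\log_2(r_0/\eta)\rceil$.

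Suppose $\mathcal C$ is an $r$-cover with $r\ge r_*$. For each $c\in\mathcal C$, build the chain of part 3 and run part 4 independently $\lceil16n\log(3nL/\delta)\rceil$ times. For every recorded vector $v$, list the candidates
$$c+tQ^Tv,\qquad t\in\theta r\mathbb Z\cap[-r,r].$$
A row that is not active for its center $\pi(i)$ is within $\theta r$ of the candidate $\pi(i)$. An active row satisfying (8) is within $\sqrt3\,\theta r$ of one of these lines, and hence within $2\theta r$ of a candidate. Thus, except with probability $\delta/(3L)$, every row is within $2\theta r$ of a candidate.

Now take $\omega^2=20\log n$ and $s=r/10$. Keep a candidate $z$ if
$$\mathbb E_DS_k(\omega,z,s)\ge n^{-\varepsilon/2}/2.$$
By (1) and (4), for $K$ large,
$$\Big|\mathbb E_DS_k(\omega,z,s)-\sum_iF_\omega(\|x_i-z\|/s)\Big|\le(1+\omega)\Big(\frac3{Kn^5}+\frac{10}{Kn^{\varepsilon}}\Big)\le\frac{n^{-\varepsilon/2}}8 .$$
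If $z$ is within $2\theta r$ of a row, the sum is at least $F_\omega(20\theta)\ge0.9\,n^{-\varepsilon/2}$, so $z$ is kept. If $z$ is farther than $r/10$ from all rows, the sum is at most $nF_\omega(1)\le n^{-4}\le n^{-\varepsilon/2}/8$, so $z$ is rejected.

Choose a maximal set $\mathcal C'$ of kept candidates with mutual distances greater than $r/3$. Each of its points has a row within $r/10$, and different points have different such rows. Every row is within $r/3+2\theta r\le r/2$ of $\mathcal C'$. Hence $\mathcal C'$ is an $(r/2)$-cover. In particular, it has at most $n$ points.

After at most $L$ rounds we obtain an $r_*$-cover $\mathcal C$, with surjection $\pi$, except with probability $\delta/3$.

**6) Estimating the multiplicities.** Put $\sigma=10\sqrt n\,r_*$ and $\ell=10\sigma\sqrt{\log n}$. We construct a vector $\hat\nu\in\mathbb R^{\mathcal C}$ such that
$$\|\hat\nu-\nu\|_1<1/4, \tag{10}$$
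for some measure $\nu$ on $\mathcal C$ obtained from $\sum_i\delta_{x_i}$ by moving mass over distances at most $\ell$.

*(i) An approximate partition of unity.* Let $f_x\in L^2(\mathbb R^d)$ be the square root of the $N(x,\sigma^2I)$ density. Then
$$\langle f_x,f_y\rangle=e^{-\|x-y\|^2/8\sigma^2},\qquad\|f_x-f_y\|\le\|x-y\|/2\sigma.$$
Define $\Phi:\mathbb R^{\mathcal C}\to L^2$ by $\Phi e_z=f_z$. Let $G^+$ invert the Gram matrix $\Phi^*\Phi$ on its eigenvalues of size at least $1/(400n)$, and vanish on the others. Then $\Pi=\Phi G^+\Phi^*$ is the corresponding spectral projection of $\sum_zf_z\otimes f_z$. So $\|f_z-\Pi f_z\|^2\le1/(400n)$ for $z\in\mathcal C$, and
$$\|f_{x_i}-\Pi f_{x_i}\|\le\frac1{20\sqrt n}+\frac{r_*}{2\sigma}=\frac1{10\sqrt n}. \tag{11}$$

Let $V_z$, $z\in\mathcal C$, be the Voronoi cells of $\mathcal C$, and put $p_z(x)=\|\mathbf 1_{V_z}\Pi f_x\|^2$. If $\|z-x_i\|>\ell$, then $V_z$ lies beyond the bisector of $z$ and $\pi(i)$. This bisector is at distance at least $(\ell-3r_*)/2$ from $x_i$. Therefore
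$$\|\mathbf 1_{V_z}f_{x_i}\|^2\le e^{-(\ell-3r_*)^2/8\sigma^2}\le\frac1{100n^2}.$$
Summing over these $z$ and using (11), we get
$$\sum_{z:\,\|z-x_i\|>\ell}p_z(x_i)\le\frac{0.04}n,\qquad 1-\frac{0.01}n\le\sum_zp_z(x_i)\le1 .$$
Define $\nu$ by sending mass $p_z(x_i)$ from $x_i$ to each $z$ within distance $\ell$, and the rest of its unit mass to $\pi(i)$. Then
$$\sum_z\Big|\nu(z)-\sum_ip_z(x_i)\Big|\le0.09. \tag{12}$$

*(ii) Evaluating it from the data.* Let $\kappa(x)=e^{-\|x\|^2/4\sigma^2}$ and $E_z=\Phi^*\mathbf 1_{V_z}\Phi$. By the parallelogram law,
$$p_z(x)=\sum_c\alpha_c^z\,\kappa(x-c),\qquad \alpha^z_c=(G^+E_zG^+)_{z'z''}\,e^{-\|z'-z''\|^2/16\sigma^2}.$$
Here $c=(z'+z'')/2$ is indexed by the ordered pairs in $\mathcal C$. Take $\omega=K^{1/3}n^2$ and $s=\sqrt2\,\omega\sigma$, and define
$$\hat\nu(z)=\sum_c\alpha_c^z\,\mathbb E_DS_k(\omega,c,s).$$

To bound the $\ell^1$ error, fix arbitrary signs. Put $\alpha=\sum_z\pm\alpha^z$ and $B=\Pi(\sum_z\pm\mathbf 1_{V_z})\Pi$. Since $\|\Phi G^+\|_{op}^2\le400n$, the matrix $\sum_z\pm G^+E_zG^+$ has operator norm at most $400n$. Hence $\|\alpha\|_1\le400n^{5/2}$.

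The operator $B$ is a contraction of rank at most $n$, so its Hilbert–Schmidt norm is at most $\sqrt n$. Let $B'=\sum_c\alpha_cf_c\otimes f_c$. Since $\langle f_x,Bf_x\rangle=\sum_c\alpha_c\kappa(x-c)$ and $\langle f_c,f_{c'}\rangle^2=\kappa(c-c')$, we have
$$\sum_{c,c'}\alpha_c\alpha_{c'}\kappa(c-c')=\|B'\|_{HS}^2=\langle B,B'\rangle_{HS}.$$
By Cauchy–Schwarz, this quantity is at most $n$.

Next, $|F_\omega(\rho)-e^{-\omega^2\rho^2/2}|\le C/\omega^2$ for all $\rho$. Indeed, the difference is at most $(\rho^2+\omega^2\rho^4)e^{-\omega^2\rho^2/4}$ for $\rho\le1$, and at most $e^{-\omega^2/4}$ otherwise. By (4), the empirical kernel $\kappa_D(x)=\mathbb E_D\phi_\omega(\langle x,a_k\rangle/s)$ therefore satisfies
$$\|\kappa_D-\kappa\|_\infty\le CK^{-2/3}n^{-4}.$$
For $K$ large, it follows that
$$\sum_{c,c'}\alpha_c\alpha_{c'}\kappa_D(c-c')\le2n,\qquad n\|\alpha\|_1\|\kappa_D-\kappa\|_\infty\le0.01. \tag{13}$$
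The second inequality bounds the error on exact data, because $\mathbb E_DS^0_k=\sum_i\kappa_D(x_i-c)$.

For the noise, write $\phi_\omega(t)=\mathrm{Re}\,\mathbb E_\xi e^{\mathrm i\xi t}$ with $\xi\sim N(\omega,1)$. Then $\sum_c\alpha_c\mathbb E_D(S_k-S^0_k)$ is the real part of
$$\mathbb E_D\mathbb E_\xi\Big[\Big(\sum_c\alpha_ce^{-\mathrm i\xi\langle c,a_k\rangle/s}\Big)\sum_i\big(e^{\mathrm i\xi Y_{ik}/s}-e^{\mathrm i\xi\beta_A(X)_{ik}/s}\big)\Big].$$
The first factor has mean square at most $2n$, by (13). The second has mean square at most $(1+\omega^2)n\eta^2/s^2\le n\eta^2/\sigma^2$. So the noise contributes at most $\sqrt2\,n\eta/\sigma\le0.01$. Since the signs were arbitrary,
$$\sum_z\Big|\hat\nu(z)-\sum_ip_z(x_i)\Big|\le0.02 .$$

It remains to compute $E_z$. Its $(z',z'')$ entry is $\langle f_{z'},f_{z''}\rangle$ times the $N(\frac{z'+z''}2,\sigma^2I)$ measure of $V_z$. We have $\|G^+\|_{op}\le400n$ and $|S_k|\le n$. So inverse-polynomial accuracy in these entries changes $\hat\nu$ by at most $0.01$ in $\ell^1$. Sampling achieves this in polynomial time, except with probability $\delta/3$. Together with (12), this proves (10).

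**7) Rounding.** Choose a maximal subset $\mathcal N\subset\mathcal C$ with mutual distances greater than $4\ell$. Push $\nu$ and $\hat\nu$ to nearest points of $\mathcal N$, obtaining $\nu'$ and $\hat\nu'$. The mass of each row has now moved by at most $5\ell$. Moreover $\nu'(z)\ge1$ for every $z\in\mathcal N$, since all the mass of a row with $\pi(i)=z$ is pushed to $z$.

Join two points of $\mathcal N$ if their distance is at most $10\ell$. The mass of one row lies in a single component of this graph, so every component has integer $\nu'$-mass. The vertices of a connected graph can be ordered, in polynomial time, so that consecutive ones are at graph distance at most three [20]. Order each component in this way. Round the partial sums of $\hat\nu'$ to the nearest integers, and take their differences as multiplicities.

By (10), these multiplicities are nonnegative and each component receives its correct total. The rounded partial sums differ from those of $\nu'$ by less than $1$. As every atom of $\nu'$ has mass at least $1$, the order-preserving coupling moves mass by at most one position, hence by at most $30\ell$.

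We have obtained a list of $n$ points of $\mathcal C$ that admits a fractional matching to the rows of $X$ within distance $35\ell$. By Birkhoff's theorem, it admits a perfect matching within that distance.

Since $\pi$ is surjective, $\mathcal C$ can be matched injectively into this list within distance $36\ell$. Compute such a matching, and replace the matched entries by the corresponding points of $\mathcal C$. Let $\hat X$ have the resulting rows. Its set of rows is exactly $\mathcal C$, and its rows can be matched to those of $X$ within $71\ell$. Hence
$$\mathbf d_H(\hat X,X)\le r_*,\qquad\mathbf d([\hat X],[X])\le71\ell\sqrt n\le CKn^{3/2+\varepsilon}\sqrt{\log n}\;\eta .$$

**8) Probability and cost.** By Markov's inequality, for keys outside a set of probability $\delta$, the conditional probability that $\mathcal E$ fails is at most $\delta/3$. This set does not depend on $X$, $Y$ or $\eta$. Parts 5 and 6 each add at most $\delta/3$ to the probability of failure.

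The algorithm aborts if a cover is empty or has more than $n$ points, or if the rounding cannot be carried out. There are at most $L$ rounds, with at most $n$ centers in each. All matrices that are formed have polynomial size, and $M=4^J=n^{O(1/\varepsilon^2)}$. This gives the stated running time. ∎

**Corollary 5.** *A key with the property in Theorem 3 is universal, and the lower Lipschitz constant of $\beta_A$ is at least $\sqrt D/(C_\varepsilon n^{3/2+\varepsilon})$.*

Indeed, given $X$ and $X'$, run the algorithm on the midpoint of their codes with any $\eta>\|\beta_A(X)-\beta_A(X')\|/(2\sqrt D)$. Since $\delta<1/2$, some output is accurate for both. The triangle inequality gives the claim.

**Remark 6.** The distortion bound of [6] guarantees an error of order $n^2\eta$ for decoding by exhaustive search. Theorem 3 uses more columns, but for $\varepsilon<1/2$ it achieves an error of smaller order in polynomial time.

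The next result shows that no decoder, however slow, locates the points substantially better.

**Theorem 7.** *Let $n,d\ge2$ and $\eta>0$, and let $A$ be any key with $\sigma_1^2(A)\le2D$. There are $X,X'$ with a common $\eta$-approximate code and $\mathbf d_H(X,X')\ge\sqrt n\,\eta/(2\pi)$. Hence no decoder can guarantee a Hausdorff error below $\sqrt n\,\eta/(4\pi)$ with probability greater than $1/2$.*

**Remark 8.** The $\sqrt n$ obstruction is due to [6], where it is stated for the natural metric. We include the short argument because we need it for $\mathbf d_H$.

*Proof.* By scaling, assume $\eta=2\pi/\sqrt n$. Let the rows of $X$ form a regular $n$-gon on the unit circle of the first two coordinates. Obtain $X'$ by replacing one row with $0$. Then $\mathbf d_H(X,X')\ge1$.

Let $a_k'$ consist of the first two coordinates of $a_k$. Consecutive sorted entries of $Xa_k$ differ by at most $2\pi\|a_k'\|/n$, and $0$ lies between the extreme entries. Replacing one entry by $0$ therefore changes each sorted entry by at most $2\pi\|a'_k\|/n$. Since $\sum_k\|a_k'\|^2\le2\sigma_1^2(A)\le4D$,
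$$\|\beta_A(X)-\beta_A(X')\|\le4\pi\sqrt{D/n}=2\eta\sqrt D .$$
The midpoint of the two codes is an $\eta$-approximate code of both. ∎

## III. Conclusion

For Gaussian keys with $C_\varepsilon n^{12}d$ columns, the sorting encoder can be inverted stably, on all configurations, in randomized polynomial time. The number of columns is linear in $d$, as in phase retrieval, and the points are located with nearly optimal accuracy. The efficient inversion that phase retrieval provides for two points is thus available for any number of points.

The algorithm is not practical as it stands. The exponent of its running time is very large because of the auxiliary sample size $M$, and we have not optimized the factor $n^{12}$. We leave two questions open. The first is whether an efficient decoder can reach the order $\sqrt n$ in the natural metric as well. The second is whether stable and efficient inversion is possible with $d\,\mathrm{polylog}(n)$ columns, which already suffice for injectivity.
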